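\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Hadamard powers of Said--Ball--Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entrywise real powers $A^{\circ r}$ of the Said--Ball--Vandermonde matrices with increasing nodes in $(0,1)$ are studied. Their total positivity depends on the parity of the degree. In odd degree $A^{\circ r}$ is strictly totally positive for every $r>0$, whereas no matrix of even degree $n\ge4$ has this property. It is proved that an exponent $r>0$ preserves strict total positivity for all even degrees and all nodes if and only if $r\ge r_*$. Here $r_*$ is the least $r\in(0,1)$ for which an explicit entire function is nonnegative on the positive axis, and $0.392<r_*\le3/7$. For degree four alone, the corresponding exponent is $(\sqrt{385}-5)/90$.
\end{abstract}

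\end{frontmatter}

\section{Introduction}

A real matrix is {\it totally nonnegative} (TN) when it has no negative minor, and {\it strictly totally positive} (STP) when every minor is positive. Both classes are closed under matrix multiplication, but they behave badly under the {\it Hadamard powers} $A^{\circ r}=(a_{i,j}^r)$.

Fallat and Johnson \cite{FJ} proved that, for a fixed STP matrix $A$, the power $A^{\circ r}$ is STP for all large $r$. On the other hand, Fallat, Johnson and Sokal \cite{FJS} showed that no exponent $r>1$ works for all STP matrices of order four. Recently Fallat, Manjegani and Saeidi Dahaki \cite{FMS} introduced the {\it Hadamard threshold}
$$
\tau(A)=\inf\{T\ge0:\ A^{\circ r}\text{ is STP for every }r>T\},
$$
and called $A$ {\it eternally totally positive} if $\tau(A)=0$. They determined the threshold in order three and its range for symmetric matrices of order four, and they gave a recursive criterion for the eternal total positivity of symmetric matrices.

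Results valid in every order are known for some special families. Examples are the matrices $(1+x_iy_j)$, whose critical exponent grows with the order \cite{JAIN,KHARE}, and matrices related to the beta function \cite{GP}. Vandermonde matrices with increasing positive nodes are eternally totally positive. So are Bernstein--Vandermonde matrices, because their powers are scaled generalized Vandermonde matrices (compare \cite{YMZ}).

The Said--Ball basis is a close relative of the Bernstein basis. It was defined in \cite{SAID} for odd degree and in \cite{HU} for even degree, and its total positivity was proved in \cite{GS,DP}. Marco and Mart\'{\i}nez \cite{MM} found the bidiagonal decomposition of its collocation matrices, the Said--Ball--Vandermonde (SB--Vandermonde) matrices, and its Gram matrices were treated later in \cite{MPR}. In \cite{MM} the two parities need separate formulas but lead to the same conclusions.

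Here we ask which Hadamard powers of the SB--Vandermonde matrices, with increasing nodes in $(0,1)$, are totally positive. This question, which we have not found in the literature, separates the two parities. Every matrix of odd degree is eternally totally positive, and no matrix of even degree $n\ge4$ is. Nevertheless, the thresholds in even degree stay bounded as the order grows. Their supremum is exactly the least $r\in(0,1)$ for which
$$
\phi_r(x)=\sum_{k=0}^\infty\frac{(r)_k\,(1-r)_k}{k!\,\Gamma(1+k/r)}\,(-x)^k \eqno(1.1)
$$
is nonnegative on $[0,\infty)$, where $(a)_s=\Gamma(a+s)/\Gamma(a)$. The nearest analogue that we know is the constant $3.2336\ldots$ for the partial theta function \cite{KLV}, which can be read as a threshold for the Hadamard powers of one infinite triangular Toeplitz matrix.

Section 2 collects the classical tools that we need. In Section 3 an integral representation is obtained, which settles the odd case. In Section 4 the critical exponent $r_*$ is defined and the condition $r\ge r_*$ is shown to be sufficient. Section 5 proves that it is necessary, and then treats small exponents and degree four. Bounds for $r_*$ are given in Section 6.

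\section{Basic results on total positivity and Wronskians}

The facts in this section can be found in \cite{KARLIN}. A system $(f_1,\ldots,f_N)$ of functions on an interval is called STP (TN) if all its collocation matrices $(f_j(t_i))$ at increasing nodes are STP (TN). We call it a {\it positive Chebyshev system} if $\det(f_j(t_i))_{1\le i,j\le N}>0$ whenever $t_1<\cdots<t_N$. These properties are unaffected by a common positive factor and by positive constant factors. Fekete's criterion takes the following form.

{\bf Theorem 2.1.} {\it A system is STP if each block of consecutive functions in it is a positive Chebyshev system.}

If $f_j(t)=\int K(t,s)d_j(s)\,ds$, with absolutely convergent integrals, then the {\it composition formula} holds:
$$
\det(f_j(t_i))=\int_{s_1<\cdots<s_N}\det(K(t_i,s_l))\,\det(d_j(s_l))\,ds_1\cdots ds_N. \eqno(2.1)
$$
We will also use that $\det(e^{t_is_l})>0$ when both sequences increase. Equivalently, generalized Vandermonde determinants are positive.

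Let $W$ denote the Wronskian of smooth functions. Its sign does not change if $d/dt$ is replaced by $c(t)\,d/dt$ with $c>0$. If $L$ is a monic linear differential operator of order $k$ in the chosen derivation, and $L$ annihilates $f_1,\ldots,f_k$, then row operations give
$$
W(f_1,\ldots,f_N)=W(f_1,\ldots,f_k)\,W(Lf_{k+1},\ldots,Lf_N). \eqno(2.2)
$$

{\bf Theorem 2.2.} {\it (a) Every subsystem of a smooth TN system has a nonnegative Wronskian.

(b) Let $N\ge2$. Suppose that $W(f_1,\ldots,f_k)>0$ for $k<N$, and that $W(f_1,\ldots,f_N)$ is nonnegative with finitely many zeros. Then $(f_1,\ldots,f_N)$ is a positive Chebyshev system.}

Part (a) follows by letting the nodes coalesce. For part (b) one divides by $f_1$ and subtracts consecutive rows. This writes the determinant as an integral of determinants of the functions $(f_j/f_1)'$, and induction applies.

\section{Integral representation}

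Let $m=\lfloor n/2\rfloor$. The Said--Ball basis of degree $n\ge1$ is given by
$$
s_i^n(t)=\binom{m+i}{i}t^i(1-t)^{m+1},\qquad s_{n-i}^n(t)=s_i^n(1-t),\qquad 0\le i<n/2,
$$
together with $s_m^n(t)=\binom{n}{m}t^m(1-t)^m$ when $n=2m$. An {\it SB--Vandermonde matrix of degree $n$} is a matrix $A=(s_{j-1}^n(t_i))_{1\le i,j\le n+1}$. Throughout the paper $0<t_1<\cdots<t_{n+1}<1$ and $r>0$.

For integers $p,q\ge0$ we consider the following system of $p+q+1$ functions on $(0,1)$:
$$
\mathcal U_{p,q}=\big(t^{-(p+1)r},\ldots,t^{-2r},\ (t(1-t))^{-r},\ (1-t)^{-2r},\ldots,(1-t)^{-(q+1)r}\big).
$$

{\bf Proposition 3.1.} {\it Up to positive row and column scalings, $A^{\circ r}$ is a collocation matrix of $\mathcal U_{m,m}$ if $n=2m$, and of
$$
\big(t^{-(m+1)r},\ldots,t^{-r},\ (1-t)^{-r},\ldots,(1-t)^{-(m+1)r}\big) \eqno(3.1)
$$
if $n=2m+1$.}

{\bf Proof.} Divide the basis by $(t(1-t))^{m+1}$, drop the binomial coefficients and take $r$th powers. $\Box$

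Put $K(t,s)=e^{ts-\max(s,0)}$ for $s\in\mathbb R$. The determinants $\det(K(t_i,s_l))$ in (2.1) are positive. For $\alpha>0$, Euler's integral gives
$$
t^{-\alpha}=\int_{-\infty}^0K(t,s)\frac{|s|^{\alpha-1}}{\Gamma(\alpha)}\,ds,\qquad
(1-t)^{-\alpha}=\int_0^{\infty}K(t,s)\frac{s^{\alpha-1}}{\Gamma(\alpha)}\,ds. \eqno(3.2)
$$

{\bf Theorem 3.2.} {\it If $A$ is an SB--Vandermonde matrix of odd degree, then $A^{\circ r}$ is STP for every $r>0$.}

{\bf Proof.} Take a block of (3.1) with $p$ powers of $t$ and $q$ powers of $1-t$, and apply (2.1) and (3.2). The determinant $\det(d_j(s_l))$ vanishes unless $p$ of the points $s_l$ are negative and $q$ are positive. In that case it is a product of two generalized Vandermonde determinants. In the first, the nodes $|s_l|$ and the exponents both decrease. In the second, both increase. Hence the product is positive, and Theorem 2.1 applies. $\Box$

In even degree the central function has to be represented as well. Define, for $z>0$,
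$$
G_r(z)=\int_0^\infty e^{-yz^{1/r}}\,(y(1+y))^{r-1}\,dy. \eqno(3.3)
$$

{\bf Proposition 3.3.} {\it If $(-1)^kG_r^{(k)}>0$ on $(0,\infty)$ for all $k\ge0$, then every $\mathcal U_{p,q}$ is STP.}

{\bf Proof.} Blocks without the central function are generalized Vandermonde systems. By Theorem 2.1, it is therefore enough to prove that every $\mathcal U_{p,q}$ is a positive Chebyshev system. In the identity
$$
\Gamma(r)^2\,(t(1-t))^{-r}=\int_0^\infty\!\!\int_0^\infty e^{t(b-a)-b}(ab)^{r-1}\,da\,db
$$
we substitute $b-a=s$ and $\min(a,b)=|s|y$. This gives
$$
\Gamma(r)^2\,(t(1-t))^{-r}=\int_{-\infty}^\infty K(t,s)\,|s|^{2r-1}G_r(|s|^r)\,ds.
$$
Write $z=|s|^r$, and let $\chi_-$ and $\chi_+$ be the indicator functions of $s<0$ and $s>0$. Up to positive constants and the common factor $|s|^{2r-1}$, the functions $d_j$ in (2.1) are
$$
z^{p-1}\chi_-,\ \ldots,\ z\chi_-,\ \chi_-,\ G_r(z),\ \chi_+,\ z\chi_+,\ \ldots,\ z^{q-1}\chi_+ .
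$$
Their determinant at $p+q+1$ nonzero increasing points vanishes unless the number of negative points is $p$ or $p+1$.

If that number is $p$, the matrix is block triangular. Its first diagonal block has a positive Vandermonde determinant. Let $z_0<\cdots<z_q$ correspond to the positive points. By the mean value theorem for divided differences, the determinant of the second block is
$$
\det\big(G_r(z_l),1,z_l,\ldots,z_l^{q-1}\big)_{0\le l\le q}=\frac{(-1)^qG_r^{(q)}(\zeta)}{q!}\prod_{k<l}(z_l-z_k)
$$
for some $\zeta>0$, and so it is positive. The case of $p+1$ negative points follows by reversing the rows and the columns, which interchanges $p$ and $q$. Thus the integral in (2.1) is positive. $\Box$

\section{The critical exponent}

For $0<r<1$ let
$$
M_r(s)=\frac{(r)_s\,(1-r)_s}{\Gamma(1+s/r)},\qquad\text{so that}\qquad \phi_r(x)=\sum_{k\ge0}M_r(k)\frac{(-x)^k}{k!}.
$$
By Stirling's formula the series converges locally uniformly in $(r,x)\in(0,1)\times\mathbb C$.

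We compare the functions $\phi_r$ by means of infinite divisibility, a standard device in the theory of moments of Gamma type (see \cite{KSW,WANG}). Say that a positive function $M$ on $[0,\infty)$ has {\it density} $\kappa$ if, for some real $c$,
$$
\log M(s)=cs+\int_0^\infty(e^{-sy}-1+sy)\,\kappa(y)\,\frac{dy}{y},
$$
with an absolutely convergent integral. By Malmsten's formula, $(a)_s$ has density $e^{-ay}/(1-e^{-y})$ for $a>0$, and $\Gamma(1+s/r)$ has density $e^{-ry}/(1-e^{-ry})$.

{\bf Lemma 4.1.} {\it Let $M$ and $\widetilde M$ have densities $\kappa\le\widetilde\kappa$. Assume that $\Phi(x)=\sum M(k)(-x)^k/k!$ and $\widetilde\Phi(x)=\sum\widetilde M(k)(-x)^k/k!$ are entire. If $\Phi\ge0$ on $[0,\infty)$, then $\widetilde\Phi\ge0$ on $[0,\infty)$.}

{\bf Proof.} The nonnegative measure $(\widetilde\kappa-\kappa)\,dy/y$ integrates $\min(y,y^2)$. By the L\'evy--Khintchine formula \cite{SATO}, there is a real random variable $Y$ with $\mathbb E\,e^{-sY}=\widetilde M(s)/M(s)$ for $s\ge0$. Fubini's theorem then gives $\widetilde\Phi(x)=\mathbb E\,\Phi(xe^{-Y})$. $\Box$

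{\bf Proposition 4.2.} {\it There is a number $r_*\in(1/3,1/2]$ such that, for $0<r<1$, the function $\phi_r$ is nonnegative on $[0,\infty)$ if and only if $r\ge r_*$.}

{\bf Proof.} The density of $M_r$ is
$$
\kappa_r(y)=\frac{e^{-ry}+e^{-(1-r)y}}{1-e^{-y}}-\frac{e^{-ry}}{1-e^{-ry}}. \eqno(4.1)
$$
Since $(1-e^{-ry})^2<1-e^{-y}$, we have
$$
\frac1y\,\frac{\partial\kappa_r}{\partial r}=\frac{e^{-(1-r)y}-e^{-ry}}{1-e^{-y}}+\frac{e^{-ry}}{(1-e^{-ry})^2}>0 .
$$
By Lemma 4.1, the nonnegativity of $\phi_r$ persists when $r$ increases. It is also preserved under limits in $r$. Finally, comparison of coefficients gives
$$
\phi_{1/3}(x)=J_0\big(2\sqrt{x/27}\big),\qquad \phi_{1/2}(x)=\frac1\pi\int_0^\pi e^{-(x/4)\sin^2\omega}\,d\omega .
$$
The first function changes sign and the second is positive. $\Box$

To connect $\phi_r$ with $G_r$ we use Ramanujan's master theorem in Hardy's form \cite[Ch.~XI]{HARDY}. Let $0<\delta<1$, and let $h$ be analytic on $\mathrm{Re}\,s\ge-\delta$, with $|h(\alpha+i\beta)|\le Ce^{P\alpha+B|\beta|}$ there for constants $C$, $P$ and $B<\pi$. Then
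$$
\int_0^\infty x^{v-1}\sum_{k\ge0}h(k)(-x)^k\,dx=\frac{\pi\,h(-v)}{\sin\pi v},\qquad 0<\mathrm{Re}\,v<\delta. \eqno(4.2)
$$
We only need the case in which the series is entire.

{\bf Theorem 4.3.} {\it If $r\ge r_*$, then $A^{\circ r}$ is STP for every SB--Vandermonde matrix $A$.}

{\bf Proof.} By Section 3, it suffices to check the hypothesis of Proposition 3.3. If $r\ge1$, the $k$th derivative of $z^{1/r}$, $k\ge1$, is zero or has sign $(-1)^{k-1}$. Fa\`a di Bruno's formula then shows that the $k$th derivative of the integrand of (3.3) has the strict sign $(-1)^k$.

Let now $r_*\le r<1$. Take $0<\delta<\min(r,1-r)$ and $h(s)=M_r(s)/\Gamma(1+s)$. For $s=\alpha+i\beta$ with $\alpha\ge-\delta$ and $|s|\ge2$, Stirling's formula gives, with a real constant $c$,
\begin{align*}
\log|h(s)|&=\Big(\frac1r-1\Big)(\beta\arg s-\alpha\log|s|)+c\alpha+O(\log|s|)\\
&\le\Big(\frac1r-1\Big)\frac{\pi|\beta|}{2}+c\alpha+O(\log|s|).
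\end{align*}
Since $r>1/3$, formula (4.2) applies, and
$$
\int_0^\infty x^{v-1}\phi_r(x)\,dx=\Gamma(v)M_r(-v),\qquad 0<\mathrm{Re}\,v<\delta .
$$
Put $\widetilde G(z)=\Gamma(r)\int_0^\infty e^{-zx}\phi_r(x^{1/r})\,dx$. As $\phi_r\ge0$, we may interchange integrals, first for real and then for complex $v$ in the strip. We obtain
\begin{align*}
\int_0^\infty z^{-v/r}\widetilde G(z)\,dz&=r\,\Gamma(r)\,\Gamma(1-v/r)\,\Gamma(v)M_r(-v)\\
&=\frac{r\,\Gamma(v)\Gamma(r-v)\Gamma(1-r-v)}{\Gamma(1-r)}.
\end{align*}
In particular the decreasing function $\widetilde G$ is finite on $(0,\infty)$. On the other hand, (3.3) gives
$$
\int_0^\infty z^{-v/r}G_r(z)\,dz=r\,\Gamma(r-v)\int_0^\infty y^{v-1}(1+y)^{r-1}\,dy,
$$
which has the same value by the beta integral. Uniqueness of the Mellin transform yields $G_r=\widetilde G$. Hence
$$
(-1)^kG_r^{(k)}(z)=\Gamma(r)\int_0^\infty x^ke^{-zx}\phi_r(x^{1/r})\,dx>0.\qquad\Box
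$$

\section{Hadamard thresholds in even degree}

Let $\tau_n$ be the supremum of $\tau(A)$ over the SB--Vandermonde matrices of degree $n$. We have $\tau_n=0$ for odd $n$. Also $\tau_2=0$, since the basis of degree two is the Bernstein basis.

\subsection{Sharpness of the critical exponent}

The proof of Theorem 4.3 makes the whole integrand of (2.1) nonnegative, which is in principle more than is needed. We now show that nothing has been lost, by recovering $\phi_r$ from a double limit of Wronskians.

{\bf Theorem 5.1.} {\it Let $0<r<1$. If $\mathcal U_{p,q}$ is TN for all $p$ and $q$, then $\phi_r\ge0$ on $[0,\infty)$.}

{\bf Proof.} {\it Step 1: the limit $p\to\infty$.} We take Wronskians with respect to $\theta=t\,d/dt$. The first $p$ functions of $\mathcal U_{p,q}$ have a positive Wronskian, and they are annihilated by $L_p=\prod_{k=2}^{p+1}(\theta+kr)$. By Theorem 2.2(a) and (2.2), the images under $L_p$ of the last $q+1$ functions have a nonnegative Wronskian. So do the images of the last $q$ functions.

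We have $L_pt^\lambda=r^p(a)_p\,t^\lambda$ with $a=2+\lambda/r$. Substitute $t=Xp^{-1/r}$, so that $\theta=X\,d/dX$. Then
$$
\frac{L_pt^\lambda}{r^p\,p!\,p}=\frac{(a)_p}{p!\,p^{a-1}}\,X^\lambda\longrightarrow\frac{X^\lambda}{\Gamma(a)}\qquad(p\to\infty).
$$
We apply this termwise to the binomial series of $t^{-r}(1-t)^{-r}$ and $(1-t)^{-(k+1)r}$. In these series $a\ge1$. The inequality $\psi(x)<\log x$ for $\psi=\Gamma'/\Gamma$ gives
$$
0<\frac{(a)_p}{p!\,p^{a-1}}\le\frac{(1+a/p_0)^{a-1}}{\Gamma(a)}\qquad(p\ge p_0).
$$
The $a$th root of the bound tends to $e/p_0$ as $a\to\infty$. Choosing $p_0>eX^r$, we get dominated convergence of the series and of all their $\theta$-derivatives. The limits are
$$
F_0(X)=\sum_{j\ge0}\frac{(r)_j\,X^{j-r}}{j!\,\Gamma(1+j/r)},\qquad
F_k(X)=\sum_{j\ge0}\frac{((k+1)r)_j\,X^{j}}{j!\,\Gamma(2+j/r)}\quad(k\ge1).
$$
Consequently, for all $q\ge1$ and $X>0$,
$$
W(F_0,F_1,\ldots,F_q)(X)\ge0,\qquad W(F_1,\ldots,F_q)(X)\ge0. \eqno(5.1)
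$$

{\it Step 2: an auxiliary polynomial.} Fix $q$ and $X$. Let $Q\ne0$ be any real polynomial of degree at most $q$ satisfying the $q$ linear conditions
$$
\big(Q(\theta+r)F_k\big)(X)=0,\qquad k=1,\ldots,q. \eqno(5.2)
$$
In terms of the nonzero entire function
$$
H(s)=\sum_{j\ge0}\frac{X^jQ(j+r)}{j!\,\Gamma(2+j/r)}\,s^j,
$$
these conditions read $\int_0^\infty H(s)s^{(k+1)r-1}e^{-s}\,ds=0$. Suppose that $H$ changed sign on $(0,\infty)$ only at $s_1,\ldots,s_l$, with $l<q$. Then $H(s)s^{2r-1}e^{-s}\prod_i(s^r-s_i^r)$ would have constant sign and zero integral, which is impossible.

So $H$ has at least $q$ positive zeros. By Descartes' rule for power series \cite[Part V, Ch.~1]{PS}, the sequence $Q(r),Q(1+r),\ldots$ has at least $q$ sign changes. Therefore $Q$ has degree exactly $q$, and after normalization
$$
Q(y)=\prod_{i=0}^{q-1}\Big(1-\frac{y}{\mu_i}\Big),\qquad \mu_0<\cdots<\mu_{q-1},\qquad \mu_i>i+r. \eqno(5.3)
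$$
Since (5.2) has no nonzero solution of degree less than $q$, the second Wronskian in (5.1) is strictly positive. By Cramer's rule, $Q$ is unique and depends continuously on $X$.

In the first Wronskian of (5.1), replace the last row by the values of $\prod_i(\theta+r-\mu_i)F_k$ at $X$. Expanding along that row gives
$$
W(F_0,\ldots,F_q)(X)=\mu_0\cdots\mu_{q-1}\,W(F_1,\ldots,F_q)(X)\,\big(Q(\theta+r)F_0\big)(X).
$$
Put $P_q(y)=X^yQ(y)$. From (5.1) we conclude that
$$
\sum_{j\ge0}\frac{(r)_j}{j!\,\Gamma(1+j/r)}\,P_q(j)\ge0. \eqno(5.4)
$$
Let $V_q$ be the span of $(1-t)^{-2r},\ldots,(1-t)^{-(q+1)r}$. Conditions (5.2) say that
$$
\sum_{j\ge0}\frac{\rho_j\,P_q(j+r)}{\Gamma(2+j/r)}=0\qquad\text{whenever}\quad\sum_{j\ge0}\rho_jt^j\in V_q. \eqno(5.5)
$$

{\it Step 3: the choice of $X$.} Fix $\xi>0$ and put $\eta=\xi e^{\psi(r)}$. For each $q$, the function $S(X)=\sum_i1/\mu_i=-Q'(0)$ is continuous, and it is bounded by (5.3). Hence we can choose $X=X_q$ with $Xe^{-S(X)}=\eta$. With this choice, and with $E(x)=(1-x)e^x$,
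$$
P_q(y)=\eta^y\prod_{i=0}^{q-1}E(y/\mu_i).
$$
Let $j\ge1$ be an integer and $0\le y\le j$. The factors with $i\ge j$ lie in $(0,1]$. The others satisfy $|E(y/\mu_i)|\le(1+\frac j{i+r})e^{j/(i+r)}$. Moreover,
$$
\prod_{i<j}\Big(1+\frac j{i+r}\Big)\le\Big(1+\frac jr\Big)4^j,\qquad \sum_{i<j}\frac1{i+r}\le\frac1r+1+\log j .
$$
Thus, with $C$ depending only on $r$ and $\xi$,
$$
|P_q(y)|\le(Cj)^j\qquad(0\le y\le j). \eqno(5.6)
$$
Since $r<1$, Stirling's formula gives
$$
\sum_{j\ge1}\frac{(C'j)^j}{\Gamma(1+j/r)}<\infty\qquad\text{for every }C'>0. \eqno(5.7)
$$
Pass to a subsequence of values of $q$ along which each $1/\mu_i$ converges, say to $\nu_i\in[0,1/(i+r)]$. As $|E(x)-1|\le x^2$ on $[0,1]$, along this subsequence
$$
P_q(y)\longrightarrow P(y)=\eta^y\prod_{i\ge0}E(\nu_iy)\qquad(y\ge0),
$$
and the product converges absolutely.

{\it Step 4: identification of the limit.} Put $\zeta=(1-t)^{-r}-1$, which is an analytic coordinate near $t=0$. The space $V_q$ consists of the products of $(1-t)^{-2r}$ and the polynomials in $\zeta$ of degree less than $q$. Fix $i\ge0$ and expand $t^i(1-t)^{2r}=\sum_lc_l\zeta^l$. For $q>i$, the function
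$$
R_q(t)=(1-t)^{-2r}\sum_{l<q}c_l\zeta^l=t^i+\sum_{j\ge q}\rho_{q,j}t^j
$$
belongs to $V_q$. On a sufficiently small disc $|t|\le\varepsilon$ these functions are bounded by a constant $C_1$ independent of $q$. Hence $|\rho_{q,j}|\le C_1\varepsilon^{-j}$. By (5.5)--(5.7),
$$
\frac{|P_q(i+r)|}{\Gamma(2+i/r)}\le C_1\sum_{j\ge q}\frac{\varepsilon^{-j}\,(C(j+1))^{j+1}}{\Gamma(2+j/r)}\longrightarrow0 .
$$
So $P(i+r)=0$, which means that $\nu_l=1/(i+r)$ for some $l$. The bound $\nu_l\le1/(l+r)$ forces $l\le i$. Induction on $i$ now gives $\nu_i=1/(i+r)$ for every $i$.

By the Weierstrass product for the gamma function,
$$
P(y)=\eta^ye^{-\psi(r)y}\frac{\Gamma(r)}{\Gamma(r-y)},\qquad\text{and so}\qquad P(j)=(-\xi)^j(1-r)_j .
$$
By (5.6), (5.7) and $(r)_j\le j!$, we may pass to the limit in (5.4). The result is $\phi_r(\xi)\ge0$. $\Box$

We arrive at the main result.

{\bf Theorem 5.2.} {\it For $r>0$ the following statements are equivalent:

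(a) $A^{\circ r}$ is STP for every SB--Vandermonde matrix $A$ of even degree;

(b) $A^{\circ r}$ is TN for every SB--Vandermonde matrix $A$ of even degree;

(c) $r\ge r_*$.

If $r<r_*$, then in every sufficiently large even degree there are nodes for which $A^{\circ r}$ has a negative minor. Moreover, $\tau_2\le\tau_4\le\tau_6\le\cdots$ and $\tau_{2m}\to r_*$.}

{\bf Proof.} Theorem 4.3 shows that (c) implies (a), which implies (b). Let $r<r_*$. By Proposition 4.2 and Theorem 5.1, some $\mathcal U_{p,q}$ is not TN. It is a subsystem of $\mathcal U_{m,m}$ for every $m\ge\max(p,q)$. Adding nodes and using Proposition 3.1, we obtain the required negative minors, so (b) fails.

In the same way, every matrix of degree $2m$ is, up to positive scalings, a submatrix of one of degree $2m+2$. Hence $\tau_{2m}$ is nondecreasing. It never exceeds $r_*$, and it is eventually at least $r$ for each $r<r_*$. $\Box$

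\subsection{Small exponents}

For exponents near zero the failure occurs with every choice of nodes. The proof uses the leading term of a minor at $r=0$, as in \cite[Section 9]{FMS}.

Let $w=\log(t/(1-t))$ and $\sigma=-\log(1-t)=\log(1+e^w)$. After division by its central function, $\mathcal U_{2,2}$ becomes
$$
(f_-,\ e^{-rw},\ 1,\ e^{rw},\ f_+), \eqno(5.8)
$$
where $f_+(t)=t^r(1-t)^{-2r}=e^{r(\sigma+w)}$ and $f_-(t)=f_+(1-t)=e^{r(\sigma-2w)}$.

{\bf Theorem 5.3.} {\it Let $A$ be an SB--Vandermonde matrix of even degree $n\ge4$. Then $A^{\circ r}$ has a negative minor of order four for all sufficiently small $r>0$. Hence $0<\tau(A)\le r_*$.}

{\bf Proof.} The function $d^3\sigma/dw^3=t(1-t)(1-2t)$ has only one zero. By Rolle's theorem, $\sigma$ cannot agree with a polynomial in $w$ of degree at most two at five nodes. So there are four nodes at which the collocation determinant $\Delta$ of $(1,w,w^2,\sigma)$ is nonzero.

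Consider at these nodes the first four and the last four functions of (5.8). By column operations, replace $e^{-rw}$ by $e^{-rw}-2+e^{rw}$, then $e^{rw}$ by $e^{rw}-1$, and $f_\pm$ by $f_\pm-1$. The two determinants are seen to be $-r^4\Delta+O(r^5)$ and $r^4\Delta+O(r^5)$. One of them is negative for small $r$. $\Box$

\subsection{Degree four}

{\bf Theorem 5.4.} {\it The power $A^{\circ r}$ is STP for every SB--Vandermonde matrix of degree four if and only if $r\ge(\sqrt{385}-5)/90=0.1624\ldots$ In particular, $\tau_4$ equals this number.}

{\bf Proof.} By Theorem 4.3 we may assume $r<1$. We take Wronskians with respect to $D=d/dw=t(1-t)\,d/dt$. From $D(t^kf_+)=t^k(k+r-(k-r)t)f_+$ we obtain
$$
(D-r)f_+=rtf_+>0,\qquad D(D-r)f_+=rt\,(1+r-(1-r)t)f_+>0. \eqno(5.9)
$$
For $L=D(D^2-r^2)$, the same rule and the symmetry $t\mapsto1-t$ give
$$
Lf_+=rt\,g(t)f_+,\qquad Lf_-=-r(1-t)\,g(1-t)f_-,
$$
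where
$$
g(t)=(1+r)(1+2r)-3(1-r^2)t+(1-r)(2-r)t^2 .
$$
Moving $f_-$ to the end of (5.8) is an even permutation. By (2.2), the Wronskian of (5.8) has the sign of $W(Lf_+,Lf_-)$, and hence that of $W(g(1-t),e^{(3r+1)w}g(t))$. With $u=t(1-t)$, this is the sign of
$$
(3r+1)g(t)g(1-t)+u\,\big(g'(t)g(1-t)+g(t)g'(1-t)\big)=3r(1+r)N(u),
$$
where expansion gives
$$
N(u)=2r(1+2r)(1+3r)-(1-r^2)(1+8r)\,u-(1-r)^2(2-r)\,u^2 .
$$
The function $N$ is strictly decreasing on $[0,1/4]$, and
$$
16\,N(1/4)=(5r+3)(45r^2+5r-2).
$$
The positive root of the last factor is $r_0=(\sqrt{385}-5)/90$. If $r<r_0$, the Wronskian is negative at $t=1/2$, and so (5.8) is not TN.

Let $r_0\le r<1$. Then the Wronskian is positive, except possibly for a zero at $t=1/2$. The discriminant $(1-r^2)(1-12r-r^2)$ of $g$ is negative, so $Lf_+>0$. Together with (5.9), (2.2) and Theorem 2.2(b), this shows that the blocks of (5.8) not containing $f_-$ are positive Chebyshev systems. By symmetry, so are those not containing $f_+$. Theorem 2.2(b) also applies to the whole system, taken in the order $(e^{-rw},1,e^{rw},f_+,f_-)$. Theorem 2.1 completes the proof. $\Box$

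\section{Numerical bounds}

We close with an enclosure of the critical exponent.

{\bf Proposition 6.1.} {\it We have $0.392<20/51<r_*\le3/7<0.429$.}

{\bf Proof.} For the lower bound take $r=20/51$, so that $1/r=2.55$, and write $\phi_r(52)=\sum_k(-1)^kT_k$. The first terms are listed in Table 1.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline $k$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline $T_k$ & 1 & 3.528 & 5.064 & 4.063 & 2.133 & 0.802 & 0.229 & 0.052 & 0.010\\
\hline
\end{tabular}
\end{center}
\caption{Terms of $\phi_{20/51}(52)$, rounded to three decimals}
\end{table}

The alternating sum of the entries is $-0.009$, with a rounding error of at most $0.004$. For $k\ge9$ we have
$$
\frac{T_k}{T_{k-1}}\le\frac{52}{2.55\,(2.55k-1)}<1,
$$
so the rest of the series is negative. Hence $\phi_r(52)<0$ and $r_*>20/51$.

For the upper bound we apply Lemma 4.1 to $M(s)=(1)_s/((3/2)_s(2)_s)$, for which
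$$
\Phi(x)=\frac{\sin^2\sqrt x}{x}\ge0,\qquad \kappa(y)=\frac{e^{-y}-e^{-3y/2}-e^{-2y}}{1-e^{-y}} .
$$
Put $z=e^{-y/14}$. By (4.1),
$$
(1-e^{-y})(\kappa_{3/7}-\kappa)=z^8-z^{12}\,\frac{1-z^8}{1-z^6}-z^{14}+z^{21}+z^{28}.
$$
Here $(1-z^8)/(1-z^6)=1+z^6/(1+z^2+z^4)\le1+z^4/3$. Thus, with $u=z^8\in(0,1)$, the right-hand side is at least $u\,f(u)$, where
$$
f(u)=1-u^{1/2}-u^{3/4}-u/3+u^{13/8}+u^{5/2}.
$$
Every term of $f$ is convex, and $f(1/2)=0.032\ldots$, $f'(1/2)=0.005\ldots$ The tangent at $1/2$ is therefore positive on $[0,1]$, and so is $f$. Hence $\kappa\le\kappa_{3/7}$ and $\phi_{3/7}\ge0$. $\Box$

The function $\phi_r$ has a local minimum near $x=50$, with value about $-0.011$ for $r=20/51$ and about $0.018$ for $r=2/5$. Interpolation suggests $r_*\approx0.395$, but only the enclosure in Proposition 6.1 is proved. The individual values $\tau_n$ for even $n\ge6$ are not determined here.

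\end{document}
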